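# Variable importances of totally randomized trees: a proof from the root split

Claude

*Autonomous unpublished manuscript*

## Abstract

Louppe, Wehenkel, Sutera and Geurts (2013) expressed the asymptotic Mean Decrease Impurity (MDI) importance of totally randomized trees as a weighted sum of conditional mutual informations. Their proof computes the probability with which each possible node occurs in a tree. In this note we give a proof that looks only at the root. A totally randomized tree and a random ordering of the variables obey the same one-step recursion, and the formula follows by an induction whose only calculation is the definition of conditional mutual information. We then recover the results on irrelevant variables, pruning and random subspaces without any binomial identity. The same induction shows that the formula is unchanged when trees skip locally constant variables and stop at pure nodes.

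## 1 Motivation

Random Forests (Breiman, 2001) and Extra-Trees (Geurts et al., 2006) are used to rank input variables as well as to predict. A common ranking criterion is the MDI importance, which credits each variable with the impurity removed by its splits. This score is defined by an algorithm, and it is not obvious which property of the data it measures.

Louppe et al. (2013) answered this question for totally randomized trees on categorical data. Their main theorem gives the asymptotic importance in closed form. From it they deduce that irrelevant variables are exactly those of zero importance, and that such variables do not affect the other scores. Their proofs are elementary, but rest on an enumeration of the paths leading to each node and on several calculations with binomial coefficients.

Our aim is to prove these results without that enumeration and those calculations. Section 2 gives the setting and reviews earlier arguments; section 3 states the main theorem and explains its proof; section 4 treats irrelevant variables; section 5 covers variants of the algorithm; section 6 works through an example; and section 7 concludes. The proofs are in the appendices. That of the main theorem, in Appendix B, uses no other result of this note.

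## 2 Background

We first describe the trees, then the importance measure and what is known about it.

### 2.1 Totally randomized trees

Let $V=\{X_1,\dots,X_p\}$ be the inputs and $Y$ the output. Each takes finitely many values, and their joint distribution $P$ is arbitrary. In particular, the inputs may be dependent and of different cardinalities, and configurations may have probability zero. We write $V^{-j}=V\setminus\{X_j\}$.

A *fully developed totally randomized tree* on $V$ is defined recursively. If $V$ is empty, it is a leaf. Otherwise its root tests a variable $X_j$ drawn uniformly from $V$, and below each value of $X_j$ one grows, with fresh draws, a tree of the same kind on $V^{-j}$. The data play no part in this construction.

### 2.2 Variable importances

Let $P(t)$ be the probability of reaching node $t$, and let $v(t)$ be the variable tested there. With Shannon entropy as impurity, a split of $t$ on $X_m$ decreases the impurity by $I(X_m;Y\mid t)$, the mutual information given that $t$ is reached. The importance of $X_m$ in a tree $T$ is therefore

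$$
Imp_P(X_m,T)=\sum_{t\in T:\ v(t)=X_m}P(t)\,I(X_m;Y\mid t), \tag{1}
$$

where nodes of probability zero contribute nothing. The MDI importance of a forest is the average of (1) over $N_T$ independent trees, with $P$ replaced by the empirical distribution $P_N$ of $N$ independent observations. We write $Imp(X_m)$ for its limit as $N,N_T\to\infty$.

The formula for $Imp(X_m)$ is Theorem 1 of Louppe et al. (2013), and it is restated in the theses of Louppe (2014) and Sutera (2019). Sutera et al. (2021) recognized it as the value of Shapley (1953) for the game $S\mapsto I(S;Y)$. They did so by comparing coefficients, so their argument takes the formula as given.

The closest argument we know of is due to Lundberg et al. (2019, Theorem 2). They observe that, for binary inputs, the branch followed by a fixed instance lists the variables in random order, and they conclude that Saabas' attributions of a prediction average to Shapley values. One could also reach the MDI formula that way: split the importance into the instance-wise scores of Sutera et al. (2021), apply the branch argument to each instance, and average back. Our proof shares the use of random orderings, which goes back to Shapley, but needs no instance-wise scores and follows no branch. Recursions that remove one player at a time are classical for the Shapley value (Hart and Mas-Colell, 1989; Maschler and Owen, 1989). Our contribution is to match such a recursion with the one that defines the tree.

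## 3 Variable importances derived from the root split

Fix $X_m\in V$. Let $\pi$ be a uniformly random ordering of $V$, and let $B_\pi$ be the set of variables that precede $X_m$ in $\pi$. Let $\mathcal P_k(V^{-m})$ be the family of $k$-element subsets of $V^{-m}$, and let $C_p^k=\binom pk$.

**Theorem 1** (Louppe et al., 2013, Theorem 1). *For fully developed totally randomized trees, the MDI importance of $X_m$ converges almost surely as $N,N_T\to\infty$, jointly or in either order. Its limit is*

$$
Imp(X_m)=\mathbb E_T\,Imp_P(X_m,T)=\mathbb E_\pi\,I(X_m;Y\mid B_\pi), \tag{2}
$$

*that is,*

$$
Imp(X_m)=\sum_{k=0}^{p-1}\frac1{C_p^k}\,\frac1{p-k}\sum_{B\in\mathcal P_k(V^{-m})}I(X_m;Y\mid B). \tag{3}
$$

*Proof.* Given in Appendix B. □

**Theorem 2** (Louppe et al., 2013, Theorem 2). *If the leaves of a tree $T$ are the joint configurations of $V$, then $\sum_m Imp_P(X_m,T)=I(V;Y)$, however its splits were chosen. The same holds for any average of such trees.*

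*Proof.* Given in Appendix C. □

The idea behind (2) is that a tree and an ordering are built in the same way: draw one variable uniformly, then continue with the others. The tree continues once for each value of the variable drawn, whereas the ordering continues only once. Averaging over these values is exactly what it means to condition mutual information on that variable, so the difference disappears in expectation.

By comparison, the original proof introduces the probability that a tree contains a node defined by $B=b$ and testing $X_m$, for every set $B$ and configuration $b$. It multiplies probabilities along an ordered path to that node, checks that the $k!$ possible paths are mutually exclusive, adds them up, observes that the result does not depend on $b$, and regroups the sum. In the present proof these node probabilities never appear.

## 4 Relevant and irrelevant variables

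As in Louppe et al. (2013), who follow Kohavi and John (1997), call $X_i$ *irrelevant* with respect to $V$ if $I(X_i;Y\mid B)=0$ for every $B\subseteq V$, and *relevant* otherwise. Let $V_R$ be the set of relevant variables.

**Theorem 3** (Louppe et al., 2013, Theorem 3, Lemma 4 and Theorem 5). *In the setting of Theorem 1:*

1. *$Imp(X_m)=0$ if and only if $X_m$ is irrelevant.*
2. *If $V_R\subseteq W\subseteq V$, every $X_m\in W$ has the same importance whether the trees are built on $W$ or on $V$.*

*Proof.* Given in Appendix D. □

The second part is an instance of the known fact that deleting null players leaves Shapley values unchanged (Derks and Haller, 1999). In view of (2), it holds because a uniform ordering stays uniform when a fixed set of variables is erased from it.

## 5 Variants of the algorithm

We now apply the same induction to other impurity measures, to shallower trees, and to trees whose candidate variables depend on the distribution.

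### 5.1 Other impurity measures

Let the impurity $i$ be any real function of the distribution of $Y$, and put

$$
i(Y\mid B)=\sum_bP(B=b)\,i(Y\mid B=b),\qquad G(Y;X_m\mid B)=i(Y\mid B)-i(Y\mid B,X_m).
$$

The induction in Appendix B uses mutual information only through the averaging rule (5) of Appendix A, which $G$ also satisfies. The expected importance under $P$ is thus given by (2) and (3) with $G$ in place of $I$. The passage to the limit is unchanged for the Gini index, and also for the variance of a real output with $\mathbb EY^2<\infty$.

When irrelevance is defined through $G$, the proof of Theorem 3(2) applies as written. So does that of Theorem 3(1), provided $G\ge0$. This recovers the generalization given by Louppe et al. (2013, Appendix I).

### 5.2 Pruned trees and random subspaces

**Proposition 4** (Louppe et al., 2013, Propositions 6 and 7). *Let $0\le q\le p$. Totally randomized trees stopped at depth $q$, and fully developed ones built on uniformly random $q$-element subsets of $V$, both have asymptotic importance*

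$$
\mathbb E_\pi\big[\mathbf 1\{|B_\pi|<q\}\,I(X_m;Y\mid B_\pi)\big]. \tag{4}
$$

*This is the sum in (3) restricted to $k<q$.*

*Proof.* Given in Appendix E. □

### 5.3 Skipping locally irrelevant variables

Practical algorithms such as Extra-Trees stop at pure nodes and never draw a variable that is constant in the current node. Node probabilities then depend on the values along the path, and branches need not be uniformly ordered. The induction nevertheless carries over.

Call an unused variable *relevant at $t$* if it is relevant under $P(\cdot\mid t)$ with respect to the set of variables not yet used at $t$.

**Proposition 5.** *Suppose that each node $t$ of positive probability is given a set $S_t$ of unused variables, containing all those relevant at $t$. This set may depend on $P$ and on the path to $t$. Make $t$ a leaf if $S_t$ is empty, and otherwise split it on a variable drawn uniformly from $S_t$. Then $\mathbb E_T\,Imp_P(X_m,T)$ is still given by (3).*

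*Proof.* Given in Appendix F. □

The two shortcuts above are covered, since a constant variable is irrelevant and a pure node has no relevant variable.

## 6 Illustration on a parity problem

Let $X_1$ and $X_2$ be independent fair bits, let $X_3=X_1$, and let $Y=X_1\oplus X_2$. In an ordering, $X_2$ receives one bit unless it comes first, in which case that bit goes to the second variable. By (2), the importances of $X_1,X_2,X_3$ are $1/6$, $2/3$ and $1/6$.

The trees agree with this, root by root. If the root tests $X_1$ or $X_3$, then $X_2$ collects the whole bit, whether or not the constant copy is skipped. If the root tests $X_2$, each of its two children awards half a bit to $X_1$ or $X_3$ at random. The importance of $X_1$ is then $0$, $1/2$ or $1$, with mean $1/2$. An ordering that starts with $X_2$ gives $0$ or $1$, with the same mean. Thus (2) equates the expectations of two quantities whose distributions differ.

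## 7 Conclusions

The characterization of MDI importances by Louppe et al. (2013) follows from conditioning on the root split. Stated in terms of a random ordering, it also gives their results on irrelevant variables, pruning and random subspaces in a few lines each. Like the original theorem, the argument concerns multiway splits on categorical inputs. It does not cover binary splits on many-valued inputs, where a variable can be tested repeatedly, or the choice of the best among several candidate splits, where the root is no longer uniform.

## A Notation for entropy and mutual information

Sums over values are restricted to values of positive probability. As usual,

$$
H(Y\mid B)=\sum_bP(B=b)\,H(Y\mid B=b),\qquad I(X_m;Y\mid B)=H(Y\mid B)-H(Y\mid B,X_m)\ge0.
$$

Since conditional entropies are averages over the conditioning values,

$$
\sum_xP(X_j=x)\,I(X_m;Y\mid B,X_j=x)=I(X_m;Y\mid B,X_j). \tag{5}
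$$

## B Proof of Theorem 1

*The limit.* The importance of the forest is the finite sum $\sum_Tf(T)\,Imp_{P_N}(X_m,T)$, where $f(T)$ is the frequency of the tree $T$ in the forest. By the strong law of large numbers, $f(T)$ tends to the probability of $T$ as $N_T\to\infty$. By the same law and the continuity of entropy, $Imp_{P_N}(X_m,T)\to Imp_P(X_m,T)$ as $N\to\infty$; nodes of probability zero almost surely stay empty. The limit is therefore $\mathbb E_T\,Imp_P(X_m,T)$.

*The induction.* We prove $\mathbb E_T\,Imp_P(X_m,T)=\mathbb E_\pi\,I(X_m;Y\mid B_\pi)$ for all $P$, by induction on $p$. The root variable of $T$ and the first variable of $\pi$ are both uniform on $V$, so it suffices to compare the two sides given that this variable is $X_j$.

If $j=m$, then $X_m$ is not tested again and $B_\pi$ is empty, so both sides equal $I(X_m;Y)$. This also settles $p=1$.

If $j\ne m$, then $\pi$ continues with a uniform ordering $\pi'$ of $V^{-j}$, and below each value $x$ of $X_j$ lies a totally randomized tree $T_x$ on $V^{-j}$. By (1), this subtree contributes $P(X_j=x)$ times its own importance under $P(\cdot\mid X_j=x)$. By the induction hypothesis and (5), the left side is

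$$
\sum_xP(X_j=x)\;\mathbb E_{\pi'}\,I(X_m;Y\mid B_{\pi'},X_j=x)=\mathbb E_{\pi'}\,I(X_m;Y\mid B_{\pi'},X_j).
$$

This is the right side, since $B_\pi=B_{\pi'}\cup\{X_j\}$. Hence (2) holds.

*The weights.* For $B\in\mathcal P_k(V^{-m})$, we have $B_\pi=B$ exactly when the first $k$ variables of $\pi$ form $B$ and the next is $X_m$. By symmetry this has probability $\frac1{C_p^k}\cdot\frac1{p-k}$, which gives (3). □

## C Proof of Theorem 2

We use induction on the height of $T$, for all $P$. At a leaf $V$ is constant, so the total impurity decrease and $I(V;Y)$ are both zero. Otherwise, let $Z$ be the child of the root that is reached, which is a function of $V$. The root contributes $I(Z;Y)$. By induction, the subtrees contribute $\sum_zP(Z=z)\,I(V;Y\mid Z=z)=I(V;Y\mid Z)$. The total is

$$
H(Y)-H(Y\mid Z)+H(Y\mid Z)-H(Y\mid V)=I(V;Y).\qquad\square
$$

## D Proof of Theorem 3

1. In (3), every $I(X_m;Y\mid B)$ with $B\subseteq V^{-m}$ is nonnegative and has positive weight. The sum thus vanishes exactly when all these terms do. Sets $B$ that contain $X_m$ always give $I(X_m;Y\mid B)=0$, so this condition is irrelevance.

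2. By definition, deleting an irrelevant variable from a set $S\subseteq V$ does not change $H(Y\mid S)$. Hence $H(Y\mid S)=H(Y\mid S\cap W)$ for every $S$. Taking $S=B$ and $S=B\cup\{X_m\}$, with $X_m\in W$, gives

$$
I(X_m;Y\mid B)=I(X_m;Y\mid B\cap W). \tag{6}
$$

The ordering that $\pi$ induces on $W$ is uniform, and the predecessors of $X_m$ in it form $B_\pi\cap W$. By (6), formula (2) therefore has the same value on $V$ and on $W$. □

## E Proof of Proposition 4

In both cases the limit is the expected importance of one tree, as in Appendix B.

For pruned trees, this expectation and (4) both vanish if $q=0$. If $q\ge1$, repeat the induction of Appendix B. The case $j=m$ is unchanged. When $j\ne m$, the subtrees are pruned at depth $q-1$, so the induction hypothesis inserts the factor $\mathbf 1\{|B_{\pi'}|<q-1\}$. This factor does not depend on $x$ and equals $\mathbf 1\{|B_\pi|<q\}$.

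For random subspaces, apply (2) within the subset drawn, the importance being zero if that subset omits $X_m$. A uniform ordering of a uniform $q$-element subset is distributed as the first $q$ entries of $\pi$. These entries include $X_m$ exactly when $|B_\pi|<q$, which gives (4). □

## F Proof of Proposition 5

We use induction on $p$, for all $P$ and all admissible choices of the sets $S_t$. Let $S\supseteq V_R$ be the set given to the root. If $S$ is empty, the tree is a leaf and all variables are irrelevant, so both sides vanish.

Otherwise, let $\sigma$ be an ordering of $V$ whose first variable is uniform on $S$ and whose other variables follow in uniform order. Its first variable has the same distribution as the root variable, and each subtree of the root satisfies the induction hypothesis under its conditional distribution. The induction step of Appendix B thus gives

$$
\mathbb E_T\,Imp_P(X_m,T)=\mathbb E_\sigma\,I(X_m;Y\mid B_\sigma).
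$$

It remains to replace $\sigma$ by $\pi$. If $X_m$ is irrelevant, both expectations are zero. If $X_m$ is relevant, (6) with $W=V_R$ shows that only the ordering induced on $V_R$ matters. Since $V_R\subseteq S$, the distribution of $\sigma$ is invariant under permutations of $V_R$. The induced ordering is therefore uniform, as it is for $\pi$. □
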